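# The Least Memory of Likelihood Ratio Estimators for Ergodic Sensitivities

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood ratio estimators of the derivative of an ergodic cost usually forget the distant past of the score, by means of an exponential discount or a window. We ask which weighting of the past is best for a given diffusion. For a reversible diffusion with a spectral gap, a square integrable weight which is asymptotically unbiased for all costs and drift perturbations exists if and only if $\sum 1/\lambda<\infty$, the sum being over the distinct nonzero points of the spectrum. The least squared norm, or "memory", of such a weight is twice that sum. If a small bias is allowed, the sum is replaced by one over a Fekete subset of the spectrum.

Suppose that the eigenvalues have a counting function asymptotic to $c\lambda^d$ and satisfy a remainder and spacing condition, and that the eigenfunctions satisfy an $L^q$ bound. We then find the exact asymptotics of the least worst case mean square error of estimators which are bilinear in the cost and the score. For a stationary run of length $T$, its order is $\log\log T/T$ if $d=1$ and $(\log T)^{1-1/d}/T$ if $d>1$, in place of the order $\log T/T$ given by a window. An upper bound is also proved for nonreversible diffusions with a spectral gap. These weights depend on the spectrum. For reversible diffusions we also give a nonlinear estimator with error $o(\log T/T)$, which needs only a lower bound on the gap and a polynomial upper bound on the counting function.

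Key words: likelihood ratio method, sensitivity analysis, ergodic cost, Monte Carlo methods for diffusions, Kemeny's constant, Müntz condition, Fekete points.

AMS #: 65C05, 60J60, 93E20, 41A20

## 1. Introduction

The subject of this paper is the way in which a likelihood ratio estimator ought to forget the past. Let $x(\cdot)$ be a stationary solution of

$$dx=b(x,\alpha)dt+\sigma(x)dw \tag{1.1}$$

at the parameter value $\alpha_0$, with invariant measure $\mu$. For a bounded cost rate $k(\cdot)$, put $f=k-\int k\,d\mu$. Define $\beta=\sigma^{-1}b_\alpha(\cdot,\alpha_0)$ and the score $Z(t)=\int_0^t\beta'(x(s))dw(s)$. Kushner and Yang [1, Theorem 4.3] showed, under stability conditions, that the $\alpha$-derivative of the ergodic cost is

$$\theta=\lim_{t\to\infty}\mathbb E f(x(t))Z(t). \tag{1.2}$$

We take (1.2) as the quantity to be estimated.

The variance of $Z(t)$ grows linearly in $t$. For this reason the past of $Z(\cdot)$ was discounted exponentially in the "weighted AC-method" of [1, Section 8]. That method had the smallest variance in the experiments reported there, but it was noted that the discount can cause a serious bias. Nothing forces the weight to be an exponential. For any real $h\in L^2(0,\infty)$, define

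$$Z^h(t)=\int_0^th(t-s)dZ(s),\qquad Q_T(h)=\frac1T\int_0^T[k(x(t))-k_T]Z^h(t)dt, \tag{1.3}$$

where $k_T$ is the average of $k(x(t))$ over $[0,T]$. The limiting variance of $Z^h(t)$ is proportional to $\|h\|^2=\int_0^\infty h^2dt$, which we call the *memory* of $h$. One weight is to serve all costs and all parameters of the given system. Can a weight of finite memory have no bias? If not, how much memory does a prescribed bias require?

Exponential discounting was analyzed for Markov chains in [2], and windows $h=I_{[0,\tau]}$ were used in [3]. The bias and variance of centered estimators were studied in [4], [5], and smooth weights for related fluctuation formulas in [6]. Balancing bias against variance gives a mean square error of order $T^{-2/3}$ for the discount and $\log T/T$ for the window. A logarithm of the same kind occurs in the minimax estimation of exponentially stable transfer functions [7]. The closest result that we know to the formulas below is in linear system identification, where the variance of a finite order model is expressed as a sum over its poles [8].

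We assume a spectral gap throughout. The main results are as follows.

(i) For a reversible diffusion, the least memory of an asymptotically unbiased weight is $2\sum1/\lambda$, the sum being over the distinct nonzero points of the spectrum (Theorem 3.1). For a simple spectrum this is twice Kemeny's constant.

(ii) For a reversible diffusion and an allowed bias $\varepsilon$, the least memory is bounded above and below by sums over separated subsets of the spectrum (Theorem 3.2). These sums are evaluated for half lines and for regularly distributed eigenvalues (Theorem 4.1). If only the gap is known, the best weight needs asymptotically $2/\pi$ times the memory of the best window.

(iii) Under the conditions (A4.1) and (A5.1) on the eigenvalues and eigenfunctions, these weights are asymptotically minimax among all estimators which are bilinear in the cost and the score (Theorem 5.1 and its corollary). For the scalar Ornstein–Uhlenbeck process, the least error is of order $\log\log T/T$.

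(iv) Without reversibility, some weight has mean square error $O(T^{-1}\sum_{j\le\lceil\log T\rceil}1/\ell_j)$, where the $\ell_j$ are the max-min values of the Dirichlet form (Theorem 6.1).

(v) For reversible diffusions with known bounds on the gap and on the polynomial growth of the eigenvalue count, a nonlinear estimator attains $o(\log T/T)$ without knowing the spectrum (Theorem 7.1). Over the class of uniformly convex potentials, no bilinear estimator does this.

The analytic tools have classical sources. The weight (3.2) is the projection which occurs in the $L^2$ proof of Müntz's theorem [11]. Extremal rational functions on discrete spectra, and the associated constrained energy problem, were used for the ADI iteration in [12]. The superposition of equilibrium measures in Section 4 is an idea of [13]. The use of determinants in Section 6 follows the theory of Krylov iterations in [14].

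We work in continuous time, and the estimators see only the record $\{k(x(t)),Z(t),\ t\le T\}$. Methods which also use the state, to detect regenerations [9] or to couple extra copies of the process [10], can attain the order $1/T$. Our lower bounds do not apply to them.

Section 2 contains the variance estimates. Sections 3 and 4 treat the least memory, and Section 5 the least mean square error. Reversibility is dropped in Section 6, and knowledge of the spectrum in Section 7. Some examples are compared in Section 8.

## 2. The Variance of a Weighted Estimator

The state space is $R^r$ or the torus $R^r/\mathbb Z^r$. We write $\|\cdot\|_p$ for the $L^p$ norm with respect to $\mu$ or to the underlying probability, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$. The norm and inner product of $L^2(0,\infty)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Let $L^2_0$ denote the centered functions in $L^2(\mu)$, and $P_t$ the transition semigroup. The following assumptions will be used.

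**A2.1.** *$\sigma(\cdot)$ is continuous and invertible at each point, and $b(\cdot,\alpha_0)$ is measurable and locally bounded. At $\alpha_0$, (1.1) has a unique nonexploding weak sense solution for each initial state, and an invariant probability $\mu$. The law of $x(0)$ is $\mu$.*

**A2.2.** *There is $\gamma>0$ such that $\|P_tf\|_2\le e^{-\gamma t}\|f\|_2$ for $f\in L^2_0$.*

**A2.3.** *$P_t$ is symmetric on $L^2(\mu)$.*

The pair $(f,\beta)$ is said to be *admissible* if $f$ is centered, $|f|\le1$ and $|\beta|\le1$. Constants $C$ never depend on $T$, on the weight or on the admissible pair. In this section they depend only on $\gamma$.

**The response function.** Let $-H$ be the generator of $P_t$ on $L^2_0$, and put $A=H^{-1}$ and $Du=\sigma'\nabla u$. For $u$ in the domain of $H$,

$$du(x(t))=-Hu(x(t))dt+(Du)'(x(t))dw,\qquad \|Du\|_2^2=2\langle u,Hu\rangle. \tag{2.1}$$

For resolvents of bounded functions, the first relation is Itô's formula for Sobolev functions [15], and the second follows by computing variances as $t\to0$. Both extend to the domain of $H$ by closure. Consequently,

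$$f(x(t))=P_tf(x(0))+\int_0^t(DP_{t-s}f)'(x(s))dw(s),\qquad \int_t^\infty\|DP_sf\|_2^2ds=\|P_tf\|_2^2,$$

first for $f$ in the domain and then, by continuity, for $f\in L_0^2$. Define $R(t)=\langle\beta,DP_tf\rangle$. For nonrandom $\phi\in L^2(0,T)$ and $t\le T$,

$$\mathbb Ef(x(t))\int_0^T\phi\,dZ=\int_0^t\phi(s)R(t-s)ds,\qquad \|R(t+\cdot)\|\le\|\beta\|_2\|P_tf\|_2. \tag{2.2}$$

Thus the limit (1.2) exists, and $\theta=\int_0^\infty R\,dt=\langle\beta,DAf\rangle$.

Let $\hat h$ denote the Laplace transform of $h$, and define

$$F(z)=1-z\hat h(z).$$

We say that $h$ is *$m$-regular* if $|F|\le1$ and $|\hat h|\le m$ for $\operatorname{Re}z>0$. In that case $|\hat h(i\omega)|\le\min(m,2/|\omega|)$, so that $\|h\|^2\le4m/\pi$. Let $V(f)=2\langle f,Af\rangle$ be the asymptotic variance of the time average of $f$.

**Theorem 2.1.** *Assume (A2.1)–(A2.2). Let $(f,\beta)$ be admissible and $T\ge1$. For each $h\in L^2(0,\infty)$,*

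$$\sqrt T\,\|Q_T(h)-(h,R)\|_2\le C\|h\|. \tag{2.3}$$

*If $h$ is $m$-regular and $m\le\sqrt T$, then*

$$\sqrt T\,\|Q_T(h)-(h,R)\|_2\le V(f)^{1/2}\|\beta\|_2\|h\|+C\log(2+m). \tag{2.4}$$

**Proof.** By interpolation between $L^2$ and $L^\infty$, $\|P_tu\|_4\le Ce^{-\gamma t/2}\|u\|_4$ for centered $u$. By the Burkholder–Davis–Gundy inequality, $\|\int\phi\,dZ\|_4\le C\|\phi\|$ for nonrandom $\phi$. For centered $u\in L^4$, put $\xi(t)=u(x(t))Z^h(t)$ and $Y(u,h)=\int_0^T\xi\,dt$. We first show that

$$\operatorname{Var}Y(u,h)\le CT\|u\|_4^2\|h\|^2. \tag{2.5}$$

Split the integral $Z^h(t+2s)$ into its parts $U_1$ over $[0,t+s]$ and $U_2$ over $[t+s,t+2s]$. Given the past to time $t+s$, the conditional mean of $u(x(t+2s))U_1$ is $U_1P_su(x(t+s))$. Its $L^2$ norm is at most $Ce^{-\gamma s/2}\|u\|_4\|h\|$. The conditional mean of $u(x(t+2s))U_2$ has the form $\psi(x(t+s))$, where $\|\psi\|_2\le C\|u\|_4\|h\|$. Conditioning this on the past to time $t$ and using (A2.2), we get

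$$|\operatorname{Cov}(\xi(t),\xi(t+2s))|\le Ce^{-\gamma s/2}\|u\|_4^2\|h\|^2,$$

which yields (2.5).

Let $g=Af$ and $X(t)=\int_0^t(Dg)'(x(s))dw=g(x(t))-g(x(0))+\int_0^tf(x(s))ds$. Since $\|g\|_4\le C$, the increments of the quadratic variation $\langle X\rangle$ over unit intervals are bounded in $L^2$. Hence the time average $f_T$ of $f$ satisfies $\|f_T\|_4\le C/\sqrt T$. With $\bar h(t)=\int_0^th\,ds$, we have

$$Q_T(h)=\frac1TY(f,h)-\frac{f_T}T\int_0^T\bar h(T-s)dZ(s). \tag{2.6}$$

The norm of $\bar h$ in $L^2(0,T)$ is at most $T\|h\|$. It is at most $m\sqrt T$ if $|\hat h|\le m$, since $\bar h=h*I_{[0,T]}$ on $[0,T]$. So the last term of (2.6) has $L^2$ norm at most $C\|h\|/\sqrt T$ in general, and at most $Cm/T$ in the regular case. By (2.2), $\mathbb EY(f,h)/T=\int_0^T(1-t/T)hR\,dt$, which differs from $(h,R)$ by at most $C\|h\|/T$. Together with (2.5), this proves (2.3).

For (2.4), it remains to bound the standard deviation of $Y(f,h)$. Let $h_1$ be the convolution of $h$ with $e^{-t}$, and $h_2=h-h_1=\dot h_1$. Then $\|h_1\|\le\|h\|$. Also $\|h_2\|^2\le2$, because $\hat h_2=(1-F)/(1+z)$. Since $dZ^{h_1}=Z^{h_2}dt$, an integration by parts gives

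$$Y(f,h)=\int_0^TZ^{h_1}dX+Y(f+g,h_2)-g(x(T))Z^{h_1}(T).$$

The last two terms have standard deviation at most $C\sqrt T$. Put $S=\gamma^{-1}\log(2+m)$ and $\zeta(t)=Z^{h_1}((n-S)^+)$ for $t\in[n,n+1)$. On this interval,

$$|Z^{h_1}-\zeta|\le\int_{(n-S)^+}^{n+1}|Z^{h_2}|ds,$$

and the right side has $L^4$ norm at most $C(S+1)$. Therefore $\|\int_0^T(Z^{h_1}-\zeta)dX\|_2\le C(S+1)\sqrt T$.

Finally, the function $\chi(x)=\mathbb E_x\langle X\rangle(1)$ has mean $V(f)$, and $\|\chi\|_2\le C$. We have $\zeta(n)=0$ for $n\le S$, while for $n>S$

$$\mathbb E\zeta^2(n)[\langle X\rangle(n+1)-\langle X\rangle(n)]=\mathbb E\zeta^2(n)P_S\chi(x(n-S))\le V(f)\|\beta\|_2^2\|h\|^2+Ce^{-\gamma S}\|h\|^2.$$

The last term is bounded. Summing over $1\le n\le T$ yields (2.4). Q.E.D.

## 3. Weights of Least Memory

Assume (A2.1)–(A2.3), and let $\Sigma\subset[\gamma,\infty)$ be the spectrum of $H$ on $L^2_0$. It is regarded as a set, so multiplicities are ignored. By (2.1), $D$ extends to the domain of $H^{1/2}$, with $\|Du\|_2=\sqrt2\|H^{1/2}u\|_2$. The asymptotic bias of $Q_T(h)$ is given by

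$$\theta-(h,R)=\langle\beta,D(A-\hat h(H))f\rangle.$$

By the spectral theorem,

$$\sup_{\|f\|_2,\|\beta\|_2\le1}|\theta-(h,R)|=\sqrt2\,\varepsilon(h),\qquad\text{where }\ \varepsilon(h)=\sup_{\lambda\in\Sigma}\frac{|F(\lambda)|}{\sqrt\lambda}. \tag{3.1}$$

Bounded functions are dense. Hence $h$ is asymptotically unbiased for all admissible pairs if and only if $\varepsilon(h)=0$. Define the *least memory*

$$M(\varepsilon)=\inf\{\|h\|^2:\varepsilon(h)\le\varepsilon\}.$$

The results on $M(\cdot)$ in this section and the next hold for any nonempty closed $\Sigma\subset[\gamma,\infty)$. Thus $\Sigma$ can also be a set which is merely known to contain the spectrum.

For finite $E\subset\Sigma$, define

$$B_E(z)=\prod_{\lambda\in E}\frac{\lambda-z}{\lambda+z},\qquad\kappa(E)=2\sum_{\lambda\in E}\frac1\lambda.$$

Let $h_E$ be the weight for which $F=B_E$. By partial fractions,

$$h_E(t)=\sum_{\lambda\in E}a_\lambda e^{-\lambda t},\qquad a_\lambda=2/B_{E\setminus\{\lambda\}}(\lambda). \tag{3.2}$$

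Thus $Z^{h_E}$ is a combination of exponentially discounted scores, whose discount rates are relaxation rates of the system itself. If $E=\{\lambda_1,\dots,\lambda_n\}$, telescoping gives

$$\hat h_E(z)=\sum_{j=1}^n\frac2{\lambda_j+z}\prod_{i<j}\frac{\lambda_i-z}{\lambda_i+z}. \tag{3.3}$$

Hence $h_E$ is $\kappa(E)$-regular, and $\int h_E\,dt=\kappa(E)$. For any weight $h$, with its function $F$,

$$(h,h_E)=\sum_{\lambda\in E}a_\lambda\hat h(\lambda)=\kappa(E)-\sum_{\lambda\in E}a_\lambda F(\lambda)/\lambda. \tag{3.4}$$

In particular, $\|h_E\|^2=\kappa(E)$.

**Theorem 3.1.** *There is $h\in L^2(0,\infty)$ with $\varepsilon(h)=0$ if and only if $\sum_{\lambda\in\Sigma}1/\lambda<\infty$. In that case the least memory is attained, and*

$$M(0)=2\sum_{\lambda\in\Sigma}1/\lambda.$$

**Proof.** If $\varepsilon(h)=0$, then (3.4) and Schwarz's inequality give $\|h\|^2\ge\kappa(E)$ for each finite $E$. Conversely, let the sum be finite, and let finite sets $E_n$ increase to $\Sigma$. A weak limit point $h$ of $\{h_{E_n}\}$ satisfies $\hat h(\lambda)=1/\lambda$ on $\Sigma$, and $\|h\|^2\le\lim\kappa(E_n)$. Q.E.D.

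**Remark.** For a scalar diffusion, $\sum1/\lambda$ is the mean passage time between two independent samples from $\mu$, that is, Kemeny's constant [16].

When a bias is allowed, points of the spectrum which cannot be told apart at the given accuracy should not all be counted.

**Definition.** A finite set $E\subset\Sigma$ is *$\varepsilon$-separated* if $|B_{E\setminus\{\lambda\}}(\lambda)|\ge\varepsilon\sqrt\lambda$ for all $\lambda\in E$. Let $K(\varepsilon)$ be the supremum of $\kappa(E)$ over such sets.

Subsets of separated sets are separated. Each finite set is $\varepsilon$-separated for small $\varepsilon$, so $K(\varepsilon)\uparrow2\sum_\Sigma1/\lambda$ as $\varepsilon\downarrow0$.

**Theorem 3.2.** *For each $\varepsilon>0$, there is an $\varepsilon$-separated set $E$ with $\varepsilon(h_E)\le\varepsilon$. For $0<\eta<1$,*

$$(1-\eta)^2K(\varepsilon/\eta)\le M(\varepsilon)\le K(\varepsilon). \tag{3.5}$$

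**Proof.** Choose $E$ to be a weighted Fekete set, that is, to maximize

$$W(E)=\prod_{\lambda\in E}\frac1{\varepsilon\sqrt\lambda}\ \prod_{\lambda,\lambda'\in E,\ \lambda<\lambda'}\frac{\lambda'-\lambda}{\lambda'+\lambda}$$

over the finite subsets of the compact set $\Sigma\cap(0,\varepsilon^{-2}]$, with $W(\emptyset)=1$. The factors of the second product are bounded away from one. Hence $W(E)\to0$ uniformly as the cardinality $|E|\to\infty$, and a maximum exists.

Adding a point $\lambda$ multiplies $W$ by $|B_E(\lambda)|/(\varepsilon\sqrt\lambda)$. No addition increases $W$, so $|B_E(\lambda)|\le\varepsilon\sqrt\lambda$ for the points of $\Sigma$ up to $\varepsilon^{-2}$. For larger $\lambda$ this is trivial. No deletion increases $W$, so $E$ is $\varepsilon$-separated. This proves the first assertion and the upper bound.

Now let $E$ be $\varepsilon/\eta$-separated, and let $\varepsilon(h)\le\varepsilon$. By (3.2), $|a_\lambda F(\lambda)|\le2\eta$. Then (3.4) gives $(h,h_E)\ge(1-\eta)\kappa(E)$, and Schwarz's inequality yields the lower bound. Q.E.D.

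## 4. Asymptotics of the Least Memory

Put $L=\log(1/(\varepsilon\sqrt\gamma))$, and suppose that $L\ge2$. We work in the variable $u=1/\lambda$, with the kernel

$$G(u,v)=\log\frac{u+v}{|u-v|}.$$

The kernel is unchanged if both arguments are inverted or multiplied by the same constant. For $s>0$, define measures on $(0,s)$ by

$$\tau_s(dv)=\frac{v\,dv}{\pi\sqrt{s^2-v^2}},\qquad\omega_s(dv)=\frac{2s\,dv}{\pi^2v\sqrt{s^2-v^2}}.$$

Then $\int d\tau_s=\int v\,d\omega_s=s/\pi$, and

$$\int G(u,v)\tau_s(dv)=u-\sqrt{(u^2-s^2)^+},\qquad\int G(u,v)\omega_s(dv)=\frac2\pi\arcsin\min(1,s/u). \tag{4.1}$$

To verify (4.1), note that all four expressions vanish as $u\to\infty$, and differentiate in $u$. The derivatives agree because the principal value of $\int_{-s}^s[\pi(u-v)\sqrt{s^2-v^2}]^{-1}dv$ is zero for $0<u<s$ and $(u^2-s^2)^{-1/2}$ for $u>s$.

**Lemma 4.1.** *There is an absolute constant $C$ such that each $\varepsilon$-separated $E$ satisfies $|E|\le CL^2$ and, for all $s>0$,*

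$$\kappa(E)\le\frac{2s}\pi(L+C\log L)+2\sum_{\lambda\in E}\sqrt{(\lambda^{-2}-s^2)^+}. \tag{4.2}$$

**Proof.** Let $u_1<\dots<u_n$ be the reciprocals of the points of $E$. Separation implies that $E\subset[\gamma,\gamma e^{2L}]$ and that $\sum_{j\ne i}G(u_j,u_i)\le L$ for each $i$. Since $G\ge\log3$ for two points of an interval $[a,2a]$, such an interval contains at most $1+L$ of the points. Thus $n\le CL^2$.

On each side of $u$, $G(u,v)$ is a convex function of $\log v$, and it decreases away from $u$. On $[u_i,u_{i+1}]$, the sum of $G(u_j,v)$ over $j\ne i,i+1$ is therefore bounded by the larger of its values at the end points, hence by $L$. Using the monotonicity outside $[u_1,u_n]$, we get for all $v$

$$\sum_jG(u_j,v)\le L+2\max_jG(u_j,v).$$

The integral of $\exp(G(u,\cdot)/4)$ with respect to the probability $\pi\tau_s/s$ is bounded uniformly in $u$ and $s$, since the two singularities have exponents $1/4$ and $1/2$. By Jensen's inequality, the mean of $\max_jG(u_j,\cdot)$ is at most $4\log(Cn)$. Now sum the first identity of (4.1) over the $u_j$. Q.E.D.

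Let $N(\lambda)$ denote the number of points of $\Sigma\cap(0,\lambda]$.

**A4.1.** *$\Sigma=\{\lambda_1<\lambda_2<\cdots\}$. There are $d\ge1$ and positive $c,\eta,p$ such that $N(\lambda)=c\lambda^d+O(\lambda^{d-\eta})$, and $\lambda_{j+1}-\lambda_j\ge\lambda_j^{-p}$ for large $j$.*

Define $J_d=\int_0^{\pi/2}\sin^{d-1}t\,dt$ and $s_*=(\pi^2c/(2J_d))^{1/d}$.

**Theorem 4.1.** *(a) Suppose that $\Sigma\supset[\lambda_*,\infty)$, and that $N(\lambda)<\infty$ for $\lambda<\lambda_*$. Then, as $\varepsilon\to0$,*

$$M(\varepsilon)\sim K(\varepsilon)\sim\frac{2L}{\pi\lambda_*}.$$

*(b) Assume (A4.1). Then, as $\varepsilon\to0$,*

$$M(\varepsilon)\sim K(\varepsilon)\sim\begin{cases}2c\log L,&d=1,\\[4pt] \dfrac{2d\,s_*}{\pi(d-1)}L^{1-1/d},&d>1.\end{cases} \tag{4.3}$$

**Proof.** Replacing $\varepsilon$ by a fixed multiple changes $L$ by a constant. By (3.5), it is therefore enough to treat $K(\varepsilon)$.

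*Upper bounds.* We use (4.2). In (a), fix $s>1/\lambda_*$. The sum in (4.2) is then bounded in $\varepsilon$, and we can let $s\downarrow1/\lambda_*$ afterwards. For $d=1$, take $s=1/L$ and use $\sum_{\lambda<L}1/\lambda\sim c\log L$. For $d>1$, dominated convergence gives, as $s\to0$,

$$\sum_{\lambda\in\Sigma}\sqrt{(\lambda^{-2}-s^2)^+}=\int_s^\infty\frac{N(1/u)\,u\,du}{\sqrt{u^2-s^2}}\sim cJ_{d-1}s^{1-d}.$$

Take $s=s_*L^{-1/d}$, and use $J_dJ_{d-1}=\pi/(2(d-1))$.

*Lower bounds.* Fix $\delta\in(0,1)$. If $d=1$, the set $E=\Sigma\cap(0,L^{1-\delta}]$ has $O(L^{1-\delta})$ points, and $G=O(\log L)$ for each pair of them. It is thus $\varepsilon$-separated for large $L$, and $\kappa(E)\sim2c(1-\delta)\log L$.

Let $d>1$, and put $\Lambda=L^{1/d}$. Give the mass $1/L$ to each point $\Lambda/\lambda$, $\lambda\in\Sigma$. On each compact interval $I\subset(0,\infty)$, these measures converge weakly to the measure with density $cd\,u^{-d-1}$. With $s(t)=s_*t^{-1/d}$, the substitution $y=u/s(t)$ shows that this limit is $\int_0^\infty\omega_{s(t)}dt$. It therefore dominates

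$$\nu=\int_0^{1-\delta}\omega_{s(t)}dt.$$

By (4.1), $\int G(u,v)\nu(dv)\le1-\delta$ for all $u$.

Partition $I$ into cells whose size goes to zero slowly, and retain a suitable fraction of the points in each cell. This gives sets $E_L\subset\Sigma$ whose rescaled points $u_j\in I$, with masses $1/L$, converge weakly to the restriction of $\nu$ to $I$. We show that $E_L$ is separated.

For small $\zeta>0$, write $G=G_\zeta+\log^+(\zeta/|u-v|)$. The kernel $G_\zeta$ is continuous on $I\times I$, and $0\le G_\zeta\le G$. Hence $\sum_jG_\zeta(u_j,u_i)\le(1-\delta+o(1))L$, uniformly in $i$. By (A4.1), at most $CL(y+\Lambda^{-\eta})$ points lie within a distance $y\le\zeta$ of $u_i$. For large $L$, no other point lies within $\Lambda^{-p-2}$. Thus

$$\sum_{j\ne i}\log^+\frac\zeta{|u_j-u_i|}\le CL\int_{\Lambda^{-p-2}}^\zeta(y+\Lambda^{-\eta})\frac{dy}y\le(C\zeta+o(1))L.$$

For small $\zeta$ and large $L$, we obtain $\sum_{j\ne i}G(u_j,u_i)\le(1-\delta/2)L$. Since $\log(1/(\varepsilon\sqrt\lambda))=L-O(\log L)$ on $E_L$, the set is $\varepsilon$-separated. Also $\kappa(E_L)\sim2L^{1-1/d}\int_Iu\,d\nu$. As $I\uparrow(0,\infty)$ and $\delta\to0$, the integral tends to $\pi^{-1}\int_0^1s(t)dt$, which yields (4.3).

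For (a), use the same argument with $\Lambda=1$, $\nu=(1-\delta)\omega_{1/\lambda_*}$ and $I\subset(0,1/\lambda_*)$. The points are selected from a grid of mesh $1/(C_IL)$, where $C_I$ bounds the density of $\nu$ on $I$. Q.E.D.

## 5. The Least Mean Square Error

The estimators (1.3) might conceivably be improved by restarts, by time dependent weights, or by using future increments of $Z(\cdot)$ as control variates. We call an estimator *bilinear* if it has the form

$$Q=\int_0^Tf(x(t))\Big[\int_0^T\Gamma(t,s)dZ(s)\Big]dt \tag{5.1}$$

for a nonrandom $\Gamma\in L^2([0,T]^2)$. This class includes all of these variations. It contains the continuous time forms of (7.12) and (8.1) in [1] and, by (2.6), it contains $Q_T(h)$. Define

$$\mathcal E_T=\inf_\Gamma\ \sup_{(f,\beta)}\mathbb E(Q-\theta)^2,\qquad V_*=\sup V(f),$$

where the suprema are over the admissible pairs. We have $0<V_*\le2/\gamma$. The lower bound requires one more condition.

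**A5.1.** *$\Sigma$ has no finite accumulation point. There are real normalized eigenfunctions $\phi_\lambda$, $\lambda\in\Sigma$, such that for each $q<\infty$ and some $C_q<\infty$, $\|\phi_\lambda\|_q+\|D\phi_\lambda\|_q\le e^{C_q\lambda}$.*

**Remark on (A5.1).** By elliptic regularity, the condition holds for reversible diffusions with smooth coefficients on the torus. It also holds for $dx=-\nabla U(x)dt+dw$ on $R^r$ if $U$ is smooth and uniformly convex. In that case the spectrum is discrete, $P_t$ is hypercontractive, and $|\nabla P_tu|\le P_t|\nabla u|$ [17].

**Theorem 5.1.** *Assume (A2.1)–(A2.3). If $\sum_\Sigma1/\lambda<\infty$, then $\mathcal E_T=O(1/T)$. If the sum diverges, then*

$$T\mathcal E_T\le(V_*+o(1))K(T^{-1/2}).$$

*Both bounds are achieved by $Q_T(h_E)$, where $E$ is the set of Theorem 3.2 for $\varepsilon=T^{-1/2}$. If the sum diverges and (A5.1) holds, then for each $\delta\in(0,1/2)$,*

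$$T\mathcal E_T\ge(V_*-o(1))K(T^{-1/2+\delta}).$$

**Proof.** By (4.2) with $s=1/\gamma$, $K(T^{-1/2})=O(\log T)$. The upper bounds now follow from (2.4), (3.1) and Theorem 3.2.

For the lower bound, take $\gamma=\min\Sigma$. Fix a kernel $\Gamma$ with worst case error $\mathcal E$. We can suppose that $\mathcal E\le C\log T/T$. Extend $\Gamma$ by zero, and define

$$h(t)=\int_0^T\Gamma(s+t,s)ds,\qquad-\infty<t<\infty.$$

By (2.2), $\mathbb EQ=(h,R)$. This inner product, and the function $F$, involve only the values of $h$ on $(0,\infty)$.

*Step 1. The error bounds $h$ in a weak norm.* Let $\beta_n(x)$ be the first unit vector multiplied by $\operatorname{sign}\sin(2\pi nx_1)$. The associated score $Z_n$ is a standard Wiener process. Since $\mu$ and the transition probabilities have densities, the associated $\theta$ tends to zero, and $P_s\beta_n\to0$ pointwise for $s>0$. The latter implies that $\langle Z_n,w\rangle(t)=\int_0^t\beta_n(x(s))ds\to0$ in $L^2$.

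Stochastic integrals with respect to $w$, whose quadratic variation is $t$ and whose covariation with $w$ tends to zero, converge stably to an independent Wiener process [18, Theorem IX.7.3]. The integrals $\int\phi\,dZ_n$ are Gaussian, so their products are uniformly integrable. Thus, for bounded $\xi$,

$$\mathbb E\,\xi\int_0^T\phi\,dZ_n\int_0^T\psi\,dZ_n\to\mathbb E\xi\int_0^T\phi\psi\,ds,$$

first for step functions and then for all $\phi,\psi\in L^2(0,T)$. Apply this with $\xi=f(x(t))f(x(t'))$. By dominated convergence,

$$\mathcal E\ge\int_0^T\mathbb E\Big[\int\Gamma(t,s)f(x(t))dt\Big]^2ds\ge\frac1T\mathbb E\Big[\int_{-\infty}^\infty h(t)f(x(t))dt\Big]^2.$$

For the second inequality we extended $x(\cdot)$ to a stationary process on the line, shifted time by $s$, and used Schwarz's inequality.

The spectral density of $f(x(\cdot))$ is $2\langle f,H(H^2+\omega^2)^{-1}f\rangle$, which is at least $V(f)/(1+\omega^2/\gamma^2)$. Let $\phi$ belong to the Sobolev space $W^{1,2}(0,\infty)$, with $\phi(0)=0$, and extend it by zero. Parseval's identity gives

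$$(h,\phi)^2\le\frac{T\mathcal E}{V_*}\big(\|\phi\|^2+\gamma^{-2}\|\dot\phi\|^2\big). \tag{5.2}$$

*Step 2. The error bounds $F$ on the lower part of the spectrum.* Let $\Lambda_T=o(\log T)$. We show that, for large $T$,

$$|F(\lambda)|\le T^{-1/2+\delta/2},\qquad\lambda\in\Sigma,\ \lambda\le\Lambda_T. \tag{5.3}$$

Put $\Delta(\phi)=\int_0^\infty(1-h)\phi\,dt$. For the response of an admissible pair, $|\Delta(R)|\le\sqrt{\mathcal E}$. For $u\in L^2_0$ and $\beta\in L^2(\mu)$, define $R_{u,\beta}(t)=\langle\beta,DP_{1+t}u\rangle$, the response of the cost $P_1u$. By the spectral theorem,

$$|R_{u,\beta}(t)|+|\dot R_{u,\beta}(t)|\le Ce^{-\gamma t}\|u\|_2\|\beta\|_2.$$

Fix one such response $R_0$, with $(u,\beta)$ admissible and $R_0(0)\ne0$. Applying (5.2) to $R_{u,\beta}-R_{u,\beta}(0)R_0/R_0(0)$, we get

$$|\Delta(R_{u,\beta})|\le C\sqrt{\log T}\,\|u\|_2\|\beta\|_2. \tag{5.4}$$

The pair $(u,\beta)=(\phi_\lambda,D\phi_\lambda)$ gives the response $2\lambda e^{-\lambda(1+t)}$, on which $\Delta$ has the value $2e^{-\lambda}F(\lambda)$. Replace each of the two functions by zero where its modulus exceeds $y=T^{\delta/8}$, and center the first. By (A5.1), each is changed in $L^2$ by at most $y^{1-q/2}e^{qC_q\lambda/2}$. This is less than $1/T$ if $q$ is fixed large enough and $T$ is large. After division by $2y$ and $y$, the new functions form an admissible pair. Hence, by (5.4),

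$$2e^{-\lambda}|F(\lambda)|\le2y^2\sqrt{\mathcal E}+C(1+\sqrt\lambda)\sqrt{\log T}/T.$$

Since $e^\lambda=T^{o(1)}$, (5.3) follows.

*Step 3. A test function.* Let $\varepsilon=T^{-1/2+\delta}$, $K=K(\varepsilon)$ and $\Lambda_T=\log T/\sqrt K$. Then $K\to\infty$, $\Lambda_T\to\infty$ and $\Lambda_T=o(\log T)$. Take an $\varepsilon$-separated set with $\kappa\ge K-1$. Deleting its points below $2\gamma$ reduces $\kappa$ by $O(1)$. Deleting its points above $\Lambda_T$ reduces $\kappa$ by $O(\sqrt K)$, by (4.2) applied to those points with $s=1/\Lambda_T$. The remaining set $E$ has $\kappa(E)\sim K$.

Let $\phi$ be the convolution of $h_E$ with $\gamma e^{-\gamma t}$, so that

$$\phi(t)=\sum_{\lambda\in E}\frac{\gamma a_\lambda}{\lambda-\gamma}\big(e^{-\gamma t}-e^{-\lambda t}\big).$$

We have $\phi(0)=0$, $\int\phi\,dt=\kappa(E)$ and $\|\phi\|^2\le\kappa(E)$. The transform of $\dot\phi$ is $\gamma(1-B_E)/(\gamma+z)$, so $\|\dot\phi\|^2\le2\gamma$. Next, $\Delta(e^{-\lambda t})=F(\lambda)/\lambda$, $|a_\lambda|\le C/\varepsilon$ and $|E|\le C\log^2T$. By (5.3), $\Delta(\phi)\to0$. Thus (5.2) yields

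$$(\kappa(E)-o(1))^2\le\frac{T\mathcal E}{V_*}\big(\kappa(E)+2/\gamma\big),$$

where the $o(1)$ does not depend on $\Gamma$. Q.E.D.

**Corollary.** *Assume (A2.1)–(A2.3), (A4.1) and (A5.1). Then, as $T\to\infty$,*

$$\mathcal E_T\sim\frac{2cV_*\log\log T}{T}\quad(d=1),\qquad\mathcal E_T\sim\frac{2d\,s_*V_*}{\pi(d-1)}\,\frac{(\frac12\log T)^{1-1/d}}T\quad(d>1).$$

**Proof.** Use (4.3) in the theorem, and let $\delta\to0$. Q.E.D.

## 6. The Nonreversible Case

We now drop (A2.3). Let $\ell_1\le\ell_2\le\cdots$ be the max-min values of the Dirichlet form. That is, $\ell_j$ is the supremum, over closed subspaces $\mathcal U\subset L_0^2$ of codimension less than $j$, of the infimum of $\langle u,Hu\rangle/\|u\|_2^2$ over the nonzero $u\in\mathcal U$ in the domain of $H$. By (A2.2), $\ell_1\ge\gamma$. Put $S_n=\sum_{j\le n}1/\ell_j$.

**Theorem 6.1.** *Assume (A2.1)–(A2.2). There is an absolute constant $C_0$ such that, for each $n\ge1$, some $C_0S_n$-regular weight $h$ satisfies*

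$$|\theta-(h,R)|\le\sqrt{2/\gamma}\,e^{-n}\|f\|_2\|\beta\|_2$$

*for all $f$ and $\beta$. Consequently, $\mathcal E_T=O(S_{\lceil\log T\rceil}/T)$.*

**Proof.** If $u=Af$ satisfies $\langle u,Hu\rangle\ge\ell\|u\|_2^2$, then $\|Af\|_2\le\|f\|_2/\ell$. Hence the $j$th singular value (approximation number) of $A$ is at most $1/\ell_j$. Let $s=S_n/n$. We can write $A=A_1+A_2$, where $A_1$ has rank at most $n$ and $A_2$ has operator norm at most $2s$. The trace norm of $A_1$ is then at most $3ns$.

For complex $|z|\ge3s$, the operator $\Xi(z)=(z-A_2)^{-1}A_1$ has trace norm at most $3n$, and $z-A=(z-A_2)(I-\Xi(z))$. Let $\mathcal D(z)=\det(I-\Xi(z))$. We use two standard facts [19]. First, $|\det(I-\Xi)|$ and the norm of $\det(I-\Xi)(I-\Xi)^{-1}$ are bounded by the exponential of the trace norm of $\Xi$. Second, the spectrum of $A$ in $|z|>3s$ consists of the zeros of $\mathcal D$, whose orders are the algebraic multiplicities. In particular,

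$$|\mathcal D(z)|\le e^{3n},\qquad\|(z-A)^{-1}\|_{\rm op}\le\frac{e^{3n}}{s|\mathcal D(z)|}. \tag{6.1}$$

The function $\mathcal D$ is analytic in $1/z$, and $\mathcal D(\infty)=1$. By Jensen's formula, it has at most $5n$ zeros in $|z|\ge6s$. Cartan's minimum modulus theorem [20, Chapter I, Theorem 11] has the following consequence. If a function is analytic and bounded by $e^a$ on a disc of radius $2e\varrho$, and equals one at the center, then its modulus is at least $e^{-Ca}$ on some concentric circle of radius in $[\varrho/2,\varrho]$, where $C$ is absolute. With $\varrho=1/(18s)$, we get $\rho\in[18s,36s]$ such that $|\mathcal D(z)|\ge e^{-Cn}$ for $|z|=\rho$.

Let $z_1,\dots,z_p$ be the eigenvalues of $A$ outside this circle, repeated according to multiplicity. Then $p\le5n$, and the nonreal ones occur in conjugate pairs. Weyl's inequality, applied on their root subspace, gives $\sum|z_j|\le S_{5n}\le5S_n$. For an integer $q$, define $h$ by

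$$F(z)=(1+4\rho z)^{-q}\prod_{j=1}^p\frac{1-z_jz}{1+2|z_j|z}.$$

This $h$ is a real exponential polynomial. For real $\omega$, $|1-i\omega z_j||1-i\omega\bar z_j|\le1+\omega^2|z_j|^2$. Thus each real factor of $F$, and each product of two conjugate factors, is bounded by one on the right half plane. Each single factor is bounded there by $\sqrt2$. Telescoping $1-F$ gives $|\hat h|\le4\sum|z_j|+4\rho q$.

We have $F(H)=\Phi(A)$, where

$$\Phi(z)=F(1/z)=\Big(\frac z{z+4\rho}\Big)^q\prod_{j=1}^p\frac{z-z_j}{z+2|z_j|}.$$

The poles of $\Phi$ are negative, hence not in the spectrum of the accretive operator $A$. They lie outside the circle $|z|=\rho$. The operator $\Phi(A)$ vanishes on the root subspace of the $z_j$, so it equals the Cauchy integral of $\Phi(z)(z-A)^{-1}$ over that circle. On the circle, $|\Phi|\le3^{-q}2^p$. By (6.1), $\|F(H)\|_{\rm op}\le e^{-n}$ if $q$ is a large enough absolute multiple of $n$. With this choice, $h$ is $C_0S_n$-regular.

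Finally, $\theta-(h,R)=\langle\beta,DAF(H)f\rangle$, and $\|DAu\|_2^2=2\langle Au,u\rangle\le2\|u\|_2^2/\gamma$. This gives the bound on the bias. The last assertion follows from (2.4) with $n=\lceil\log T\rceil$. Q.E.D.

**Corollary.** *Assume (A2.1)–(A2.2). If $\ell_j\to\infty$, then $\mathcal E_T=o(\log T/T)$. For smooth coefficients on the $r$-dimensional torus, $T\mathcal E_T$ is $O(1)$ if $r=1$, $O(\log\log T)$ if $r=2$, and $O((\log T)^{1-2/r})$ if $r\ge3$.*

**Proof.** The first assertion is immediate. On the torus, $\mu$ has a smooth positive density. By (2.1), the Dirichlet form is comparable to that of the Laplacian, so $\ell_j\ge j^{2/r}/C$. Q.E.D.

## 7. An Estimator Which Does Not Use the Spectrum

The weights above depend on the spectrum, which will seldom be known. We next show that part of the gain can be obtained from the data.

**A7.1.** *There are known numbers $\gamma>0$, $c>0$ and $d>1$ such that $\Sigma\subset[\gamma,\infty)$ and $N(\lambda)\le c\lambda^d$ for all $\lambda$.*

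The idea is to use a short window, and to fit a sum of exponentials to the remainder of the response. Put

$$\Lambda=\Big(\frac{\log T}{\log\log T}\Big)^{1/(2d)},\qquad\tau=\frac{\log T}\Lambda,\qquad n=\lceil c\Lambda^d\rceil,\qquad\kappa_0=\frac{2cd}{d-1}\Lambda^{d-1}.$$

Let $\mathcal S$ be the set of real linear combinations of $e^{-\lambda t}$, $\lambda\in E$, where $E$ ranges over the subsets of $[\gamma,\Lambda]$ with $|E|\le n$ and $\kappa(E)\le\kappa_0$. By (A7.1) and an integration by parts, $\Sigma\cap[\gamma,\Lambda]$ is such a set.

Let $\mathcal V$ be the span of the functions $t^ie^{-2^j\gamma t}$, for $0\le i<6n$ and $0\le j\le\lceil\log_2(\Lambda/\gamma)\rceil$. Its dimension is $O(n\log\Lambda)$. Let $\Pi$ be the orthogonal projection on $\mathcal V$, and let $\{e_i\}$ be an orthonormal basis of $\mathcal V$, extended by zero to $t<0$. Define

$$Y=\sum_iQ_T(e_i(\cdot-\tau))\,e_i.$$

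Let $\tilde\psi$ be the first member of a fixed dense sequence in $\mathcal S$ which minimizes $\|Y-\Pi\psi\|$ over $\psi\in\mathcal S$ to within $1/T$. The estimator is

$$\tilde Q_T=Q_T(I_{[0,\tau]})+\int_0^\infty\tilde\psi\,dt.$$

**Lemma 7.1.** *For large $T$, $\|\phi\|\le2\|\Pi\phi\|$ for each sum $\phi$ of at most $2n$ exponentials with rates in $[\gamma,\Lambda]$.*

**Proof.** Let $E$ be the set of rates, and $\chi=\phi-\Pi\phi$. Then $\hat\chi$ vanishes to order $6n$ at each $2^j\gamma$. Put

$$\Theta(z)=\prod_j\Big(\frac{2^j\gamma-z}{2^j\gamma+z}\Big)^{6n}.$$

The functions $\hat\chi(z)/\Theta(z)$ and $B_E(z)\hat\phi(-z)$ are in the Hardy space of the right half plane, with norms $\|\chi\|$ and $\|\phi\|$. Hence their moduli are at most $\|\chi\|(2\operatorname{Re}z)^{-1/2}$ and $\|\phi\|(2\operatorname{Re}z)^{-1/2}$.

Let $\mathcal C$ be the boundary of $\{\gamma/2\le|z|\le2\Lambda,\ |\arg z|\le\pi/4\}$. On $\mathcal C$, each factor of $B_E$ has modulus at least $1/3$. For each $z\in\mathcal C$ there is $j$ with $1/2\le|z|/(2^j\gamma)\le2$, and then $|2^j\gamma-z|/|2^j\gamma+z|\le3^{-1/2}$. So $|\Theta/B_E|\le3^{-n}$ on $\mathcal C$. By the residue theorem,

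$$\|\chi\|^2=(\phi,\chi)=\frac1{2\pi}\Big|\oint_{\mathcal C}\hat\phi(-z)\hat\chi(z)dz\Big|\le3^{-n}\|\phi\|\|\chi\|\oint_{\mathcal C}\frac{|dz|}{4\pi\operatorname{Re}z}.$$

The last integral is $O(\log\Lambda)$. Thus $\|\chi\|\le\|\phi\|/2$ for large $T$. Q.E.D.

**Theorem 7.1.** *Assume (A2.1)–(A2.3) and (A7.1). There are $C$ and $T_0$, depending only on $\gamma,c,d$, such that for $T\ge T_0$ and all admissible pairs,*

$$\mathbb E(\tilde Q_T-\theta)^2\le\frac CT(\log T)^{1-1/(2d)}(\log\log T)^{1/(2d)}.$$

**Proof.** Split $f$ into its spectral parts in $[\gamma,\Lambda]$ and $(\Lambda,\infty)$. This gives $R(\tau+\cdot)=\psi+\psi_1$, where $\psi\in\mathcal S$. By (2.2), $\|\psi_1(t+\cdot)\|\le e^{-\Lambda(\tau+t)}=e^{-\Lambda t}/T$. Thus $\psi_1$ is $O(1/T)$ in both $L^1$ and $L^2$. By (2.3), applied to each basis function,

$$\mathbb E\|Y-\Pi\psi\|^2\le Cn\log\Lambda/T.$$

By the lemma and the choice of $\tilde\psi$,

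$$\|\tilde\psi-\psi\|\le2\|\Pi(\tilde\psi-\psi)\|\le4\|Y-\Pi\psi\|+2/T.$$

Let $E$ be the union of the sets of rates of $\psi$ and $\tilde\psi$. Then $\kappa(E)\le2\kappa_0$, and $\hat h_E(\lambda)=1/\lambda$ on $E$. Therefore

$$\Big|\int_0^\infty(\tilde\psi-\psi)dt\Big|=|(h_E,\tilde\psi-\psi)|\le\sqrt{2\kappa_0}\,\|\tilde\psi-\psi\|.$$

By (2.3), $Q_T(I_{[0,\tau]})$ estimates $\int_0^\tau R\,dt$ with mean square error at most $C\tau/T$. The total error is thus at most $C(\tau+\kappa_0n\log\Lambda)/T$. Since $\kappa_0n\log\Lambda=O(\Lambda^{2d-1}\log\Lambda)=O(\tau)$, the theorem follows. Q.E.D.

The nonlinearity of $\tilde Q_T$ is needed for this improvement.

**Corollary.** *Fix $r\ge2$ and $\gamma>0$. Consider the systems $dx=-\nabla U(x)dt+dw$ on $R^r$, where $U$ is smooth and $U_{xx}\ge\gamma I$, together with all admissible pairs. The bound of Theorem 7.1 holds uniformly over this class, with $d=r$. For large $T$, each bilinear estimator whose kernel is common to the class has worst case error at least $\log T/(CT)$.*

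**Proof.** By [21], the eigenvalues of such a system, counted with multiplicity, are no smaller than those for $U=\gamma|x|^2/2$. Hence $\Sigma\subset[\gamma,\infty)$ and $N(\lambda)\le(2\lambda/\gamma)^r$, which gives the first assertion.

For the second, follow the proof of Theorem 5.1 with $\delta=1/4$ and $\Lambda_T=\sqrt{\log T}$. In Step 1, and for the choice of $R_0$, use $U=\gamma|x|^2/2$. For each $\lambda\in[\gamma,\Lambda_T]$, carry out Step 2 with $U=\lambda|x|^2/2$ and its eigenfunction $\sqrt{2\lambda}\,x_1$. The constants do not depend on $\lambda$, so (5.3) holds on all of $[\gamma,\Lambda_T]$. By Theorem 4.1(a) and (4.2), there is a $T^{-1/4}$-separated $E\subset[2\gamma,\Lambda_T]$ with $\kappa(E)\ge\log T/C$. Use this set in Step 3. Q.E.D.

## 8. Comparisons

We compare the least memory with that of the two usual weights. Assume (A2.1)–(A2.3), let $\gamma=\min\Sigma$, and require that $\varepsilon(h)\le\varepsilon$. For the discount $h=e^{-at}$, we have $F(z)=a/(a+z)$, and the memory needed is $(e^L-1)/(2\gamma)$. For the window $h=I_{[0,\tau]}$, we have $F(z)=e^{-\tau z}$, and the memory needed is $L/\gamma$. Both values depend only on the gap.

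Table 1 gives the asymptotic value of $M(\varepsilon)$ in several cases. For a run of length $T$, the relevant value of $L$ is about $\frac12\log T$.

| System | $\Sigma$ | Window | Least memory |
|---|---|---|---|
| Only the gap is known | $[\gamma,\infty)$ | $L/\gamma$ | $2L/(\pi\gamma)$ |
| $dx=-\operatorname{sign}(x)dt+dw$ | $[\frac12,\infty)$ | $2L$ | $4L/\pi$ |
| $dx=-\operatorname{diag}(1,\sqrt2)x\,dt+dw$ | $\{i+j\sqrt2:\ i,j=0,1,\dots\}\setminus\{0\}$ | $L$ | $2^{3/4}\sqrt L$ |
| $dx=-x\,dt+dw$, any $r$ | $\{1,2,\dots\}$ | $L$ | $2\log L$ |
| $dx=-x^3dt+dw$ | $\lambda_j$ of order $j^{3/2}$ | $L/\gamma$ | $2\sum1/\lambda_j<\infty$ |

TABLE 1

The third system satisfies (A4.1) with $d=2$ and $c=1/(2\sqrt2)$, since $\sqrt2$ is badly approximable by rationals. The fourth satisfies it with $d=c=1$. Both satisfy (A5.1), so for them the last column, multiplied by $V_*/T$, is also the asymptotic value of $\mathcal E_T$. For the last system, one fixed weight removes the asymptotic bias for every bounded cost and every bounded perturbation of the drift.

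These comparisons are asymptotic, and no simulations are reported. The coefficients in (3.2) can be large and alternate in sign, so the cascade of first order filters in (3.3) is the natural form for computation. We have not analyzed the effect of time discretization, and we do not know whether the exponent in Theorem 7.1 is the best possible.
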